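# Selfish Routing on General Horizontal Queueing Networks: Existence and Complexity of Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In the horizontal queueing model of Krichene, Reilly, Amin and Bayen, a link is either in free flow, with constant latency, or congested, with a latency that decreases with the flow. On parallel links, Nash equilibria and optimal Stackelberg strategies are easy to compute. We study the equilibria of this model on general networks with one origin and one destination, assuming that some route has enough capacity for the whole demand.

We characterize the equilibria by a non-convex potential, and show that there is always a *free-flow equilibrium*, whose travel times are determined by a spanning tree of uncongested links. For triangular fundamental diagrams with integer data, we compute one exactly in pseudo-polynomial time.

Our main result is that, for triangular diagrams with data and tolerance written in binary, finding any approximate Nash equilibrium is CLS-complete, and finding a free-flow equilibrium is PLS-complete. Both hardness results hold on planar acyclic networks whose roads differ only in length and width. The proof shows that such networks can simulate every quadratic program over a box.

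## 1 Introduction

When latency is a non-decreasing function of flow, the Nash equilibria of a non-atomic routing game solve a convex program, whatever the network [3]. Traffic assignment rests on this fact. So does Stackelberg routing, since a coordinator must be able to predict what the selfish drivers will do.

### 1.1 Horizontal queues beyond parallel links

On a road, a denser queue is slower and also carries less flow. The model of [1, 2] captures this with a latency function that has a free-flow branch and a congested branch. For parallel links, its authors prove that whenever an equilibrium exists, there is one with a link in free flow. They compute the best equilibrium in quadratic time, and build an optimal Stackelberg strategy from it.

All of this uses the ordering of parallel links by free-flow latency. To use the model on a road network, one needs a substitute for the convex program of [3], and one needs to know whether equilibria can still be computed.

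### 1.2 Main results

We consider networks with one origin and one destination that have a *wide route*, meaning a route whose links all have capacity at least the demand.

- Equilibria correspond to stationary points of a potential defined on node labels, and a free-flow equilibrium exists. For triangular diagrams with integer data, an exact one can be computed in pseudo-polynomial time (Theorem 1).
- For triangular diagrams, finding any $\varepsilon$-Nash equilibrium is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ when the data and $\varepsilon$ are written in binary (Theorem 3). The problem is thus polynomially equivalent to finding an approximate fixed point of gradient descent on a bounded domain.
- For the same instances, finding a free-flow equilibrium is PLS-complete (Theorem 4).

Hardness holds on planar acyclic networks in which all roads have the same free-flow speed and the same congestion wave speed. It extends to computing the selfish response to a given Stackelberg strategy (Corollary 1). The reductions use numbers with polynomially many bits, and Theorem 1 shows that small integer data would not suffice.

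Intuitively, a congested link acts like a negative electrical conductance, since more delay means less flow. The model has no link that acts like a positive conductance. We build one, to accuracy $2^{-k}$, from $O(k)$ links. With both signs available, a planar road network can simulate any quadratic program over a box (Theorem 2).

## 2 Related Work

Stackelberg routing with non-decreasing latencies is studied in [7] for parallel links and in [8] for general networks. The horizontal queueing model is due to [1, 2], and was developed further on parallel links in [4, 5]. Toso, Frasca and Kibangou [6] add supply and demand constraints between consecutive links, which gives a different game. We keep the model of [1], where there are no such constraints.

The classes PLS, PPAD and CLS were introduced in [9, 10, 11]. Fearnley, Goldberg, Hollender and Savani proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [12], and that finding a KKT point of a quadratic program is CLS-complete [13]. The closest hardness results for routing concern atomic players or several classes of users. Pure equilibria of atomic congestion games are PLS-complete [14]. Mixed equilibria are CLS-complete [15], even on networks with linear latencies [16]. Non-atomic equilibria are PPAD-hard when latencies depend on the commodity [17]. Our setting has a single population of identical non-atomic drivers.

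Our potential is the co-content of nonlinear circuit theory [20]. For vertical queues it becomes the dual of a minimum cost flow problem, as in [18, 19]. The graph and costs in Section 5.1 are the counting gadget of Disser and Skutella [22], a simplification of Zadeh's networks [21]. They use it to make flow algorithms run for exponentially many steps, and we use it to approximate a linear law. The crossing in Section 5.3 comes from the classical star–mesh transformation.

## 3 The Model

In this section we state the model of [1] for a general network and define the two search problems.

### 3.1 Network and latency functions

A network is a directed graph $(V,E)$, possibly with parallel links, with an origin $o$, a destination $d$ and $n=|V|$ nodes. A *route* is a simple directed path from $o$ to $d$. We assume that every node lies on a route. An *instance* is a network together with a demand $r>0$.

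Link $e$ has a capacity $c_e>0$. Its latency $\ell_e(x_e,m_e)$ depends on its flow $x_e$ and its congestion state $m_e\in\{0,1\}$.

**P1:** $\ell_e(x,0)=a_e>0$ for all $x\in[0,c_e]$.

**P2:** $x\mapsto \ell_e(x,1)$ is a decreasing bijection from $(0,c_e]$ onto $[a_e,\infty)$. We write $h_e$ for its inverse.

A triangular fundamental diagram gives, for some $b_e>0$,
$$\ell_e(x,1)=a_e+b_e\Big(\frac1x-\frac1{c_e}\Big),\qquad h_e(\tau)=\frac{b_e}{\tau-a_e+b_e/c_e}. \tag{1}$$
We call an instance *triangular* if all its links have this form. The number $b_e/(a_ec_e)$ is the ratio of jam density to critical density.

Fix any rational $\kappa>1$ for the rest of the paper. A triangular instance is *uniform* if $b_e=\kappa a_ec_e$ for every $e$, so that its roads differ only in length and width. In that case $h_e(a_e+t)=c_e/(1+t/(\kappa a_e))$. Hence, for $\tau\ge a_e$ and $t\geq 0$,
$$h_e(\tau)\ge \frac{c_ea_e}{\tau},\qquad 0\le h_e(a_e+t)-c_e\Big(1-\frac{t}{\kappa a_e}\Big)\le \frac{c_et^2}{a_e^2}. \tag{2}$$

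### 3.2 Equilibria and labelings

An *assignment* $(x,m)$ consists of an $o$–$d$ flow $x$ of value $r$ and a vector $m$ of congestion states. We require that $0\le x_e\le c_e$, that the support of $x$ has no directed cycle, and that $m_e=0$ when $x_e=0$. We abbreviate $\ell_e(x_e,m_e)$ to $\ell_e$. A route is *used* if all its links carry flow. Every link with positive flow lies on a used route.

**Definition 1.** An assignment is an *$\varepsilon$-Nash equilibrium* if no used route has latency more than $\varepsilon$ above that of a shortest route. For $\varepsilon=0$ it is a *Nash equilibrium*.

For $\pi\in\mathbb R^V$ and $e=(v,v')$, put $\tau_e=\pi_{v'}-\pi_v$. We call $\pi$ an *$\varepsilon$-labeling* of $(x,m)$ if $\pi_o=0$, if $\tau_e\le\ell_e$ for all $e$, and if every used route has latency at most $\pi_d+\varepsilon$.

**Lemma 1.** *An assignment is an $\varepsilon$-Nash equilibrium if and only if it has an $\varepsilon$-labeling. For any such labeling:*

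1. *if $x_e>0$, then $\ell_e\le\tau_e+\varepsilon$ and $\ell_e\le\pi_d+\varepsilon$;*
2. *if $\tau_e<a_e-\varepsilon$, then $x_e=0$;*
3. *if $\tau_e>a_e$, then $e$ is congested and $x_e=h_e(\ell_e)>0$.*

*Proof.* In an $\varepsilon$-Nash equilibrium, the distances from $o$ form an $\varepsilon$-labeling. Conversely, under an $\varepsilon$-labeling every route has latency at least $\pi_d$. Along a used route the non-negative numbers $\ell_e-\tau_e$ sum to at most $\varepsilon$, which gives (1). Statements (2) and (3) follow from $\ell_e\ge\max(a_e,\tau_e)$. □

A link is *tight* if $\tau_e=a_e$.

**Definition 2.** A *free-flow equilibrium* is a Nash equilibrium together with a $0$-labeling whose tight links connect all nodes, ignoring directions.

On parallel links, this says that the common latency equals some $a_k$. These are the single-link free-flow equilibria of [1], including the borderline case in which link $k$ is empty.

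### 3.3 Two search problems

Equilibria need not exist. For example, two parallel links with $a_1\ne a_2$ have none when $r=c_1+c_2$. We therefore assume that there is a *wide route* $P$, one with $c_e\ge r$ for all $e\in P$. This can be checked by a graph search.

- **NASH.** Given a triangular instance with a wide route, and $\varepsilon>0$, find an $\varepsilon$-Nash equilibrium.
- **FREE-FLOW-NASH.** Given a triangular instance with a wide route, find a free-flow equilibrium.

All input numbers are rational and written in binary.

## 4 Nash Equilibria

In this section we characterize equilibria by a potential. We then use it to prove existence and upper bounds on complexity.

### 4.1 Characterization by a potential

Define
$$H_e(\tau)=\int_{a_e}^{\max(\tau,a_e)}h_e(t)\,dt,\qquad \Phi(\pi)=\sum_eH_e(\tau_e)-r(\pi_d-\pi_o).$$
Each $H_e$ has a convex kink at $a_e$ and is concave on either side of it. For $U\subseteq V$, let $\Phi'(\pi;U)$ be the right derivative of $t\mapsto\Phi(\pi+t\mathbf 1_U)$ at $0$.

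**Lemma 2.** *A vector $\pi$ with $\pi_o=0$ is a $0$-labeling of some Nash equilibrium if and only if $\Phi'(\pi;U)\ge0$ for all $U\subseteq V$. If $\tau_e\le a_e$ on a wide route $P$, it suffices to test the sets that are not entered by a tight link of $P$.*

*Proof.* Let $x_e^-$ and $x_e^+$ be the left and right derivatives of $H_e$ at $\tau_e$. The interval $[x_e^-,x_e^+]$ is $\{0\}$, $[0,c_e]$ or $\{h_e(\tau_e)\}$, according as $\tau_e$ is below, equal to or above $a_e$.

By Lemma 1, an equilibrium with labeling $\pi$ satisfies $x^-\le x\le x^+$. Conversely, take a flow of value $r$ within these bounds. Its support is acyclic, because $\tau_e>0$ there. Setting $m_e=1$ exactly when $\tau_e>a_e$ gives $\ell_e\geq\tau_e$, with equality on the support. So we have an equilibrium with labeling $\pi$.

By Hoffman's circulation theorem, such a flow exists if and only if, for all $U$,
$$\sum_{e\text{ enters }U}x_e^+-\sum_{e\text{ leaves }U}x_e^--r\big(\mathbf 1_U(d)-\mathbf 1_U(o)\big)\ge0 .$$
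The left side is $\Phi'(\pi;U)$. An acyclic flow of value $r$ puts at most $r$ on each link. We may therefore replace $x_e^+$ by $+\infty$ on the tight links of $P$, which proves the last statement. □

### 4.2 Existence of a free-flow equilibrium

Fix a wide route $P$. A *tree labeling* is a vector $\pi$ with $\pi_o=0$, with $\tau_e\le a_e$ on $P$, and whose tight links connect all nodes. There are finitely many. One is obtained by extending $P$ to a spanning tree and making all its links tight.

**Algorithm 1.** Start from a tree labeling $\pi$ and repeat the following steps.

1. By a maximum flow computation, either find an equilibrium with labeling $\pi$ and return it, or find a set $U$ with $\Phi'(\pi;U)<0$ that no tight link of $P$ enters.
2. Raise $\pi$ on $U$ by a step small enough that $\Phi$ decreases and $\tau_e\le a_e$ still holds on $P$. If the data are integers, use step $1$. Subtract $\pi_o$ from all labels.
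3. While the graph of tight links has a component $Q$ not containing $o$, shift $\pi$ on $Q$ until a link between $Q$ and its complement becomes tight. Shift upward if $\Phi'(\pi;Q)\le0$, and downward otherwise.

**Theorem 1.** *Every instance with a wide route has a free-flow equilibrium. If the instance is triangular and all $a_e,b_e,c_e,r$ are integers at most $M$, Algorithm 1 finds an exact one in $O(|E|n^3M^4)$ iterations, each taking polynomial time.*

*Proof.* We first show that each shift in step 3 stops.

Suppose an upward shift never makes a link tight. Then all links entering $Q$ have $\tau_e>a_e$, and all links leaving $Q$ have $\tau_e<a_e$. So $P$ does not enter $Q$, and $d\notin Q$. Some link enters $Q$, so $\Phi'(\pi;Q)>0$, and the algorithm would not have shifted upward.

Suppose a downward shift never makes a link tight. Then the entering links have $\tau_e<a_e$ and the leaving links have $\tau_e>a_e$. Either $d\in Q$ or some link leaves $Q$. So $\Phi'(\pi;Q)<0$, and the algorithm would not have shifted downward.

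Along each shift, $\Phi$ is concave with non-positive initial slope, so it does not increase. The shift preserves $\tau_e\le a_e$ on $P$ and reduces the number of components. Each iteration therefore ends at a tree labeling of smaller potential, and the algorithm terminates.

Now let the data be integers. Tree labelings are then integral, with $|\tau_e|\le(n-1)M$. The unit step preserves $\tau_e\le a_e$ on $P$ and passes no kink, so $\Phi$ is concave along it, with negative initial slope. There are two cases.

- Some link crossing the boundary of $U$ has $\tau_e>a_e$ during the step. By (1), $h_e'\le-(nM)^{-2}$ there, so $\Phi$ falls by at least $1/(2n^2M^2)$.
- There is no such link. Then the slope is $-r\le-1$ throughout the step.

Thus every iteration lowers $\Phi$ by at least $1/(2n^2M^2)$. On tree labelings $|\Phi|\le(|E|+1)nM^2$, which gives the bound. □

### 4.3 Membership in PLS and PPAD

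Changing the units of time and flow makes rational data integral. So in this subsection the data are integers at most $M$, where $\log M$ is polynomial in the input size.

**Lemma 3.** *FREE-FLOW-NASH and NASH are in PLS.*

*Proof.* Take the tree labelings as feasible solutions, and one iteration of Algorithm 1 as the improving move. By (1), $\Phi(\pi)$ is an integer plus an integer combination of logarithms of rationals. It can be evaluated to within $1/(8n^2M^2)$ in polynomial time, and this approximate value strictly decreases at each move. A local optimum gives an exact, rational free-flow equilibrium. □

**Lemma 4.** *NASH is in PPAD.*

*Proof.* Put $\delta=\min(\varepsilon,1)/(2n)$, $B=nM+2$ and $\eta=\delta/(8n^2M(B+M)^2)$. Given labels in $[0,B]$ with $\pi_o=0$, define link flows continuously as follows.

- For $e\in P$, let $x_e=r\max(0,\tau_e-a_e+\delta)/\delta$.
- For $e\notin P$, let $x_e=0$ if $\tau_e\le a_e-\delta$ and $x_e=h_e(\tau_e)$ if $\tau_e\ge a_e$. Interpolate linearly in between.

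A link with positive flow has $\tau_e>3/4$. For $v\ne o$, let $X_v$ be the inflow minus the outflow at $v$, less $r$ if $v=d$. Let $T(\pi)_v$ be $\pi_v-X_v$, truncated to $[0,B]$.

The map $T$ sends a box to itself, is computable in polynomial time, and has a Lipschitz constant with polynomially many bits. For such maps, finding $\pi$ with $\|T(\pi)-\pi\|_\infty\le\eta$ is in PPAD [10, 23]. We turn such a $\pi$ into an $\varepsilon$-Nash equilibrium.

*The imbalances are small.* If $X_v>\eta$, then $\pi_v\le\eta$. No flow then enters $v$, which is a contradiction. So $X_v\le\eta$ for all $v\neq o$.

If $e=(v,v')$ carries flow, the set of nodes with label at least $\pi_{v'}$ excludes $o$, and no flow leaves it. Summing $X$ over this set gives $x_e\le r+n\eta$. It follows that $\tau_e\le a_e+\delta$ on $P$, and so $\pi_d\le nM$.

If $X_v<-\eta$, then $\pi_v\ge B-\eta$. So $v\ne d$ and no flow leaves $v$, again a contradiction. Hence $|X_v|\le\eta$ for all $v\ne o$.

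*The imbalances can be removed.* Truncate the flows on $P$ at $r$. All capacities now hold, and the total absolute imbalance is at most $4n^2\eta<1$. Within the support, send a maximum residual flow from the nodes with a surplus to those with a deficit.

If a surplus remained, consider the nodes reachable from it in the residual graph. Their total surplus lies strictly between $0$ and $1$. But the support links leaving this set are saturated and those entering it are empty, so that surplus is an integer. We therefore obtain an exact flow of value $r$, and this repair changes each link flow by at most $4n^2\eta$.

*The result is an equilibrium.* Set $m_e=1$ exactly when $e\notin P$ and $\tau_e>a_e$. Before the repair, such a link carried at least $1/(B+M)$. So it still carries flow, and by (1) its latency has changed by at most $8n^2\eta M(B+M)^2=\delta$. Thus $\ell_e\ge\tau_e-\delta$ on all links, and $\ell_e\le\tau_e+\delta$ on the links that carry flow. Every used route is within $2n\delta\le\varepsilon$ of a shortest one. □

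## 5 Simulating Quadratic Programs

In this section we construct uniform networks in which every approximate equilibrium solves a given quadratic program. We first build a positive conductance, then circuits with conductances of either sign, and finally a planar circuit for the program.

### 5.1 A subnetwork whose flow grows linearly with its delay

**Lemma 5.** *Given rationals $\gamma,R,\delta>0$, one can compute $S_0,\varepsilon_0>0$ in polynomial time with the following property. For every rational $S\ge S_0$, one can construct in polynomial time a uniform acyclic two-terminal network, the* ladder, *which is planar with both terminals on the outer face.*

*Suppose the ladder is placed between two nodes $v,v'$ of a network, and $\pi$ is an $\varepsilon$-labeling of an assignment, with $\varepsilon\le\varepsilon_0$. Then the flow $y$ through the ladder lies in $[0,2\gamma R]$. Moreover,*
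$$\pi_{v'}-\pi_v=S+U,\quad -\varepsilon\le U\le2R\quad\Longrightarrow\quad|y-\gamma U|\le\delta .$$

*Proof.* Take the least $k\ge1$ with $4\gamma R/2^k\le\delta$. Measure time in units of $2R/2^k$ and flow in units of $2\gamma R/2^k$. This preserves uniformity. In these units we take $\varepsilon_0\le1$, and it suffices to obtain capacity $2^k$ and $|y-U|\le2$ for $-1\le U\le2^k$.

*Construction.* The nodes, in order, are $v=p_k,\dots,p_0,q_0,\dots,q_k=v'$. Each link has a capacity and a *cost* $\theta_e$, as in [22].

| Links | Capacity | Cost |
|---|---|---|
| $(p_0,q_0)$ | $1$ | $0$ |
| $(p_i,p_{i-1})$ and $(q_{i-1},q_i)$, for $1\le i\le k$ | $2^{i-1}$ | $0$ |
| $(p_i,q_{i-1})$ and $(p_{i-1},q_i)$, for $1\le i\le k$ | $2^{i-1}$ | $2^{i-1}-\frac12$ |

Give the nodes equally spaced *base labels* from $0$ to $S$, in the order listed. Let $a_e$ be the difference of the base labels across $e$, plus $\theta_e$. Each level is a quadrilateral with the previous level as its diagonal, which gives the planar drawing.

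*Minimum costs.* We show by induction that the least cost of sending $y\in[0,2^i]$ from $p_i$ to $q_i$ is
$$C_i(y)=\int_0^y\lfloor t\rfloor\,dt .$$
This is clear for $i=0$. Let $K=2^{i-1}$, and suppose that $y_1$ units go from $p_{i-1}$ to $q_{i-1}$ through the previous level. By conservation, the two new links of cost $0$ carry $y+y_1$ in total, and the other two carry $y-y_1$. So $0\le y_1\le\min(y,2K-y)$, and every such value is feasible by splitting evenly.

The cost $C_{i-1}(y_1)+(K-\frac12)(y-y_1)$ decreases with $y_1$. Hence $C_i(y)=C_{i-1}(y)$ for $y\le K$. For $y\ge K$ we get $C_i(y)=C_{i-1}(2K-y)+(2K-1)(y-K)$. Its slope at non-integer $y$ is $2K-1-\lfloor2K-y\rfloor=\lfloor y\rfloor$, as required.

*No link is heavily congested.* Let $\zeta$ be $\pi-\pi_v$ minus the base labels, so that $\zeta_v=0$ and $\zeta_{v'}=U$. Then $\rho_e:=\tau_e-a_e$ is the increase of $\zeta$ along $e$, minus $\theta_e$.

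Suppose two consecutive values of $\zeta$, in sorted order, differ by more than $2^k+1$. Both terminals lie on the same side of this gap. Let $Q$ be the set of nodes on the other side. By Lemma 1, links crossing the gap upward carry flow, and links crossing it downward are empty. Since $Q$ has both entering and leaving links, this contradicts conservation. Therefore
$$|\rho_e|\le Z:=(2k+2)(2^k+1).$$

*Comparison with other flows.* Let $x'$ be any flow through the ladder that respects the capacities. We bound $\rho_e(x_e'-x_e)$ in three cases.

- If $\rho_e<-\varepsilon$, then $x_e=0$ and the term is at most $0$.
- If $-\varepsilon\le\rho_e\le0$, it is at most $\varepsilon c_e$.
- If $\rho_e>0$, then $x_e\ge c_e(1-(Z+1)/a_e)$ by Lemma 1 and (2). As $a_e\ge S/(2k+1)$, the term is at most $c_eZ(Z+1)(2k+1)/S$.

So for suitable $S_0$ and $1/\varepsilon_0$ of size $2^{O(k)}$, these terms sum to at most $1$.

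Now $\sum_e\rho_ex_e=Uy-\sum_e\theta_ex_e\le Uy-C_k(y)$. Taking for $x'$ a cheapest flow of value $y'$, we obtain
$$U(y'-y)\le C_k(y')-C_k(y)+1 .$$
Note that $C_k(t+1)-C_k(t)=t$. The choice $y'=y+1$ gives $U\le y+1$, and the choice $y'=y-1$ gives $y\le U+2$. If either choice lies outside $[0,2^k]$, the corresponding inequality follows from $-1\le U\le2^k$ instead. □

### 5.2 Circuits

**Definition 3.** A *circuit* is an acyclic directed graph with arc set $A$, unique source $o$ and unique sink $d$, with the following rational data.

- Each node has an integer *level* $\lambda_v$, with $\lambda_o=0$. Each arc $\alpha=(v,v')$ has $\lambda_\alpha:=\lambda_{v'}-\lambda_v\ge1$.
- Each arc has a *conductance* $g_\alpha$ of either sign, an *offset* $j_\alpha$ and a *range* $R_\alpha>0$.
- There is an $o$–$d$ flow $f$, positive on every arc, such that
$$\gamma_\alpha:=g_\alpha+\frac{f_\alpha}{\kappa\lambda_\alpha}\ge0 .$$

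For node values $z$, put $u_\alpha=z_{v'}-z_v$. The *energy* is $\mathcal E(z)=\sum_\alpha(\frac12g_\alpha u_\alpha^2+j_\alpha u_\alpha)$. We call $z$ *admissible* if $z_o=z_d=0$ and $|u_\alpha|\le R_\alpha$ for all $\alpha$.

Intuitively, we run a large multiple of $f$ on long, slightly congested roads. The circuit describes the small deviations from this state.

**Lemma 6.** *Given a circuit and $\eta>0$, one can construct in polynomial time a uniform acyclic instance with a wide route, containing the nodes of the circuit, and numbers $\Lambda$ and $0<\varepsilon\le\eta$, such that the following holds. If $\pi$ is an $\varepsilon$-labeling of any assignment, then $z_v=\pi_v-\Lambda\lambda_v$ satisfies*
$$-R_\alpha-\varepsilon\le u_\alpha\le R_\alpha\quad\text{for all }\alpha, \tag{3}$$
$$\langle\nabla\mathcal E(z),z'-z\rangle\ge-\eta\quad\text{for all admissible }z'. \tag{4}$$
*The network is planar if the circuit with an added arc $(o,d)$ is planar.*

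*Proof.* Put $B=1+\max_\alpha(|j_\alpha|+|g_\alpha|(R_\alpha+1))$. We choose, in this order, a small $\delta\le1$, a large $\Lambda$, a small $\varepsilon<\min(1,\min_\alpha R_\alpha/2)$, and a large $r$. Each requirement below can be met by a number with polynomially many bits.

*Construction.* Replace each arc $\alpha$ by the following elements in parallel. We omit the subscript on $f,g,j,R,\gamma$.

- A *main link*, with free-flow latency $\Lambda\lambda_\alpha-R$ and capacity $\Lambda f+j-gR$.
- A ladder with parameters $\gamma,R,\delta/2$ and $S=\Lambda\lambda_\alpha-R$. It is omitted if $\gamma=0$.
- A *stop link*, with free-flow latency $\Lambda\lambda_\alpha+R$ and capacity $2\lambda_d(\Lambda f+|A|B+1)$.

Let $C$ be the total capacity of all these links, and take any $r\ge C(1+\kappa\Lambda\lambda_d/\varepsilon)$. Add a *bypass* link from $o$ to $d$, with free-flow latency $\Lambda\lambda_d$ and capacity $r$. It is a wide route. The planarity claim is clear.

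The bypass carries at least $r-C$, so by (1) its latency is at most $\Lambda\lambda_d+\varepsilon$. Lemma 1 then gives $|z_d|\le\varepsilon$. It also shows that every link with positive flow has latency at most $2\Lambda\lambda_d$.

*The law of one arc.* Let $\Lambda f+y$ be the total flow through the elements replacing $\alpha$, and put $\nu=y-(gu+j)$. We claim:

(a) if $-R<u\le R$, then $\nu\ge-\delta$;

(b) if $-R-\varepsilon\le u<R-\varepsilon$, then $\nu\le\delta$;

(c) if $u>R$, then $y>|A|B$;

(d) if $u<-R-\varepsilon$, then $y<-|A|B$.

Suppose $-R<u\le R$. The main link is congested, and its latency exceeds its free-flow latency by $u+R$, up to $\varepsilon$. By (2) its flow is
$$\Lambda f+j-gR-\frac{f}{\kappa\lambda_\alpha}(u+R)+O(1/\Lambda+\varepsilon).$$
The implied constant depends only on the circuit and has polynomially many bits, so we can make the error at most $\delta/2$. By Lemma 5, the ladder carries $\gamma(u+R)$, up to $\delta/2$. Together they carry $\Lambda f+gu+j$, up to $\delta$. The stop link adds a non-negative flow, which is zero if $u<R-\varepsilon$. This proves (a), and (b) for $u>-R$.

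If $-R-\varepsilon\le u\le-R$, the main link carries at most its capacity, the ladder at most $\delta/2$, and the stop link nothing. So $\nu\le|g|\varepsilon+\delta/2\le\delta$ for small $\varepsilon$. This completes (b).

If $u>R$, the stop link is congested with latency at most $2\Lambda\lambda_d$. By (2) it carries at least $\Lambda f+|A|B+1$, which proves (c).

If $u<-R-\varepsilon$, the main and stop links are empty. So $y\le2\gamma R-\Lambda f$, which proves (d) for large $\Lambda$.

*Proof of (3).* By (a)–(d), $y_\alpha>B$ implies $u_\alpha\ge R_\alpha-\varepsilon$, and $y_\alpha<-B$ implies $u_\alpha\le-R_\alpha$.

When $o$ and $d$ are identified, the signed vector $y$ is a circulation. It is thus a non-negative combination of at most $|A|$ simple cycles, each of which traverses its arcs in the direction given by the sign of $y$. If some $|y_\alpha|$ exceeded $|A|B$, one of these cycles would have weight greater than $B$. Then $z$ would increase by more than $\varepsilon$ at every step of that cycle. This is impossible, because the increments sum to $0$ or $\pm z_d$.

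Hence $|y_\alpha|\le|A|B$ for all $\alpha$, and (3) follows from (c) and (d). We also get $|\nu_\alpha|\le(|A|+1)B$.

*Proof of (4).* For admissible $z'$, with differences $u'_\alpha$, we have
$$\langle\nabla\mathcal E(z),z'-z\rangle=\sum_\alpha y_\alpha(u'_\alpha-u_\alpha)-\sum_\alpha\nu_\alpha(u'_\alpha-u_\alpha).$$
By conservation, the first sum is $-z_d$ times the net inflow of $y$ at $d$. Its absolute value is at most $\varepsilon|A|^2B$. For the second sum there are three cases.

- If $\nu_\alpha>\delta$, then $u_\alpha\ge R_\alpha-\varepsilon$, and the term is at most $\varepsilon(|A|+1)B$.
- If $\nu_\alpha<-\delta$, then $u_\alpha\le-R_\alpha$, and the term is at most $0$.
- Otherwise the term is at most $\delta(2R_\alpha+1)$.

Taking $\delta$ and $\varepsilon$ small enough gives (4). □

### 5.3 A planar network for a quadratic program

A point of a box is an *$\eta$-KKT point* of a function $\Psi$ if $\partial_i\Psi\le\eta$ whenever coordinate $i$ is above its lower endpoint, and $\partial_i\Psi\ge-\eta$ whenever it is below its upper endpoint.

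Besides ordinary variables $\xi_i$, the next theorem allows *switch variables* $\sigma_i$. A free-flow equilibrium forces these to their endpoints.

**Theorem 2.** *Let $F$ be a rational quadratic polynomial in $N$ variables. Let $I\subseteq\{1,\dots,N\}$, and let $\eta$ and $\omega_i$, for $i\in I$, be rationals in $(0,1]$. Consider*
$$\Psi(\xi,\sigma)=F(\xi)+\sum_{i\in I}(\xi_i\sigma_i-\sigma_i^2)\quad\text{on}\quad D=[-1,1]^N\times\prod_{i\in I}[-\omega_i,\omega_i].$$
*One can construct in polynomial time a planar, acyclic, uniform instance with a wide route, and $\varepsilon>0$, such that every $\varepsilon$-Nash equilibrium yields an $\eta$-KKT point of $\Psi$ in polynomial time. Every free-flow equilibrium yields one with $\sigma_i=\pm\omega_i$ for all $i\in I$.*

*Proof.* We may assume $N\ge3$. Up to a constant, we can write
$$F(\xi)+\tfrac12\sum_{i\in I}\xi_i^2=\sum_{i<k}\tfrac12g_{ik}(\xi_i-\xi_k)^2+\sum_i\big(\tfrac12g_i\xi_i^2+j_i\xi_i\big).$$
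We build a circuit in four steps. Unless stated otherwise, an arc has offset $0$ and range $4$, so its orientation does not affect the energy or admissibility.

*Step 1: chords.* Place *terminals* $1,\dots,N$ in convex position, so that no three chords meet at an interior point. Put $o$ outside their hull. Join it to terminal $i$ by an arc of conductance $g_i$, offset $j_i$ and range $1$. The value at terminal $i$ represents $\xi_i$.

Subdivide the chord from $i$ to $k$ just before and just after each crossing, and once more just before $k$. It becomes a path with, say, $h+1$ edges. Give the first $h$ edges conductance $W$, and give the last one conductance
$$g'=\frac{g_{ik}}{1-hg_{ik}/W}.$$
Here $W\ge1$ is a single number with $W\ge2h|g_{ik}|$ for all chords.

Let $\Delta=\xi_k-\xi_i$, and let $t_1,\dots,t_h$ be the increments of $z$ along the first $h$ edges. The energy of the path is
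$$\tfrac12W\sum_lt_l^2+\tfrac12g'\Big(\Delta-\sum_lt_l\Big)^2 .$$
Its Hessian in $t$ is positive definite, because $W>0$ and $W+hg'=W/(1-hg_{ik}/W)>0$. The minimum is $\frac12g_{ik}\Delta^2$, attained at $t_l=g_{ik}\Delta/W$. For $\xi\in[-1,1]^N$, the minimizing node values lie in $[-2,2]$.

*Step 2: crossings.* Each crossing involves two edges of conductance $W$. Let $z_1,\dots,z_4$ denote, in this step only, the values at their ends in cyclic order, and let $\bar z$ be their mean. Delete the two edges. Join the four ends in a cycle with conductances $-W$, and join each of them to a new center with conductance $4W$. If the center has value $z_0$, then, with $z_5=z_1$,
$$4W\sum_{l=1}^4(z_0-z_l)^2-W\sum_{l=1}^4(z_l-z_{l+1})^2=W(z_1-z_3)^2+W(z_2-z_4)^2+16W(z_0-\bar z)^2 .$$
So the energy only gains a square, which vanishes at $z_0=\bar z$. The graph is now simple and planar.

*Step 3: orientation.* Add a node $d$ adjacent to $o$, and add edges until the graph is maximal planar. All these edges have conductance $0$. The graph is 2-connected, so it has an $st$-numbering, computable in polynomial time [24]. This is an ordering of the nodes from $o$ to $d$ in which every other node has both an earlier and a later neighbor. Orient all edges forward, and let $\lambda_v$ be twice the position of $v$, counted from $0$. Every arc now lies on a path from $o$ to $d$.

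*Step 4: switches and the flow $f$.* For each $i\in I$, add a *switch node* at level $\lambda_i/2$, whose value represents $\sigma_i$. Add an arc of range $\omega_i$ from $o$ to it, and an arc from it to terminal $i$. Draw them alongside the arc $(o,i)$, and give both conductance $-1$. Their energy is
$$-\tfrac12\sigma_i^2-\tfrac12(\xi_i-\sigma_i)^2=\xi_i\sigma_i-\sigma_i^2-\tfrac12\xi_i^2 .$$
To define $f$, send $\kappa\lambda_i/2$ along these two arcs and onward to $d$. For every other arc $\alpha$, send $\kappa\lambda_\alpha(|g_\alpha|+1)$ along an $o$–$d$ path through $\alpha$ that avoids the switch nodes. Then all $\gamma_\alpha\ge0$, with equality on the arcs at switch nodes.

*Decoding.* For $z$ with $z_o=0$, let $\chi=(\xi,\sigma)$ be its values at the terminals and switch nodes. Let $\hat z(\chi)$ extend $\chi$ by the minimizers of Steps 1 and 2, and by $0$ at $o$ and $d$. The map $\hat z$ is linear, and $\hat z(\chi')$ is admissible for every $\chi'\in D$. By construction,
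$$\mathcal E(z)=\Psi(\chi)+\tfrac12\mathcal P\big(z-\hat z(\chi)\big)+\text{const},$$
where $\mathcal P$ is a positive semidefinite quadratic form.

Apply Lemma 6 with an accuracy $\eta'$ chosen below. Given an $\varepsilon$-Nash equilibrium, take the distances from $o$ as its labeling. For a free-flow equilibrium, take its own labeling. By (3), the resulting $\chi$ is within $\varepsilon\le\eta'$ of $D$ in each coordinate. Taking $z'=\hat z(\chi')$ in (4) gives
$$\langle\nabla\Psi(\chi),\chi'-\chi\rangle\ge-\eta'+\mathcal P\big(z-\hat z(\chi)\big)\ge-\eta'\qquad\text{for all }\chi'\in D. \tag{5}$$

Let $K\ge1$ bound the Lipschitz constant of $\nabla\Psi$ in the maximum norm, and also $\|\nabla\Psi\|_1$ at points with coordinates in $[-2,2]$. Let $t$ be the least of $\eta/(2K)$ and the numbers $\omega_i/2$, and put $\eta'=\eta t/(4K)$. Move every coordinate of $\chi$ that is within $t$ of an endpoint to that endpoint. This gives a point $\bar\chi\in D$.

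If $\bar\chi_i$ is above its lower endpoint, then $\chi_i$ was more than $t$ above it. In (5), take for $\chi'$ the projection of $\chi$ on $D$, with coordinate $i$ moved to that endpoint. We get
$$\partial_i\Psi(\chi)\le(\eta'+K\varepsilon)/t\le\eta/2 .$$
Hence $\partial_i\Psi(\bar\chi)\le\eta/2+Kt\le\eta$. The upper endpoints are symmetric, so $\bar\chi$ is an $\eta$-KKT point.

Finally, in a free-flow equilibrium some link at each switch node is tight. The two arcs at that node have no ladders, and a main or stop link is tight only if $u_\alpha=\pm R_\alpha$. The arc to terminal $i$ has $|u_\alpha|\le2+2\varepsilon<4$. So the tight link belongs to the arc from $o$, and $\sigma_i=\pm\omega_i$. □

## 6 The Complexity of Computing Equilibria

In this section we prove the two completeness theorems.

### 6.1 Finding any equilibrium is CLS-complete

**Theorem 3.** *NASH is CLS-complete, even on planar, acyclic, uniform instances.*

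*Proof.* Membership follows from Lemmas 3 and 4, since $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [12].

By [13, main theorem and Lemma A.1], it is CLS-hard to find an $\eta$-KKT point of a rational quadratic polynomial on $[0,1]^N$, with $\eta$ given in binary. An affine change of variables turns the box into $[-1,1]^N$. Theorem 2 with $I=\emptyset$ reduces this problem to NASH. □

### 6.2 Finding a free-flow equilibrium is PLS-complete

**Theorem 4.** *FREE-FLOW-NASH is PLS-complete, even on planar, acyclic, uniform instances.*

*Proof.* Membership is Lemma 3. For hardness we reduce from LOCAL-MAX-CUT, which is PLS-complete [25]. Its input is a graph on $\{1,\dots,N\}$ with positive integer edge weights $w_{ik}$, of total weight $T\ge1$. Put $Y_i(\xi)=\sum_kw_{ik}\xi_k$, summing over the neighbors of $i$. For a cut $\xi\in\{\pm1\}^N$, moving vertex $i$ increases the weight by $\xi_iY_i$. The task is to find a cut with $\xi_iY_i\le0$ for all $i$.

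Intuitively, we use switches to realize the function $-\sum w_{ik}|\xi_i-\xi_k|$. On an uncut edge the switch faces a tie. We break it so that the edge pushes across the endpoint with more to gain.

*The program.* Put
$$\mu=\frac1{16T^2},\qquad\omega=\frac{\mu}{256NT},\qquad\eta=\frac{\omega}{128T},$$
$$\tilde Y_i=Y_i+\frac{i}{4N},\qquad X_i=\xi_i-\mu\tilde Y_i .$$
For each edge $e=\{i,k\}$ with $i<k$, put $A_e=(X_i-X_k)/8$. On $[-1,1]^N$ we have $|\mu\tilde Y_i|\le1/8$ and $|A_e|<1/3$. Introduce an ordinary variable $p_e\in[-1,1]$, with a switch variable $\sigma_e\in[-\omega w_e,\omega w_e]$. Let
$$\Psi=\sum_e\Big[\tfrac12\big(p_e-A_e(\xi)\big)^2+p_e\sigma_e-\sigma_e^2\Big]+\frac{\omega}{16}\sum_i\xi_i .$$
By Theorem 2, a free-flow equilibrium yields an $\eta$-KKT point with $\sigma_e=s_e\omega w_e$ and $s_e=\pm1$. Write $s_{ik}=s_e$ and $s_{ki}=-s_e$ for $i<k$. We show that $\xi$ is a locally maximal cut.

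*The conditions on $p$ and $\sigma$.* The derivative in $p_e$ is $p_e-A_e+\sigma_e$. It exceeds $\eta$ at $p_e=1$ and is below $-\eta$ at $p_e=-1$. So $p_e$ is interior, and
$$|p_e-A_e+\sigma_e|\le\eta. \tag{6}$$
The derivative in $\sigma_e$ is $p_e-2\sigma_e$, so $s_ep_e\le2\omega w_e+\eta$. With (6), this gives $s_eA_e\le3\omega w_e+2\eta\le4\omega T$. Thus, for every ordered pair of neighbors,
$$s_{ik}(X_i-X_k)\le32\,\omega T=\frac{\mu}{8N}. \tag{7}$$

*The conditions on $\xi$.* Differentiating, and using (6) to replace $A_e-p_e$ by $\sigma_e$, we get
$$\Big|\frac8\omega\,\frac{\partial\Psi}{\partial\xi_i}-\Big(\sum_ks_{ik}w_{ik}+\frac12\Big)\Big|\le\mu T^2+\frac{8\eta T}{\omega}=\frac18 .$$
Here $\mu T^2$ bounds the contribution of the terms $\mu\tilde Y$. The sum over $k$ is an integer, so $|\partial\Psi/\partial\xi_i|\ge3\omega/64>\eta$. Therefore every $\xi_i$ is at an endpoint, and
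$$\xi_i=-\operatorname{sign}\Big(\sum_ks_{ik}w_{ik}+\frac12\Big). \tag{8}$$

*Local optimality.* Suppose that moving some vertex improves the cut, and choose $i$ to maximize $\xi_i\tilde Y_i$. This maximum is at least $3/4$. Since $\xi_iY_i$ is an integer, $\xi_iY_i\ge1$.

We claim that every neighbor $k$ of $i$ satisfies
$$-\xi_k(X_i-X_k)\ge\frac{\mu}{4N}.$$
If $\xi_k=-\xi_i$, the left side is at least $2-1/4$. If $\xi_k=\xi_i$, it equals $\mu(\xi_i\tilde Y_i-\xi_k\tilde Y_k)$, which is $\mu|\tilde Y_i-\tilde Y_k|$ by the choice of $i$. The difference $\tilde Y_i-\tilde Y_k$ is an integer plus $(i-k)/(4N)$, so the claim follows.

By (7), we cannot have $s_{ik}=-\xi_k$. So $s_{ik}=\xi_k$ for all neighbors $k$, and (8) becomes $\xi_i=-\operatorname{sign}(Y_i+\frac12)$. This contradicts $\xi_iY_i\ge1$. □

On parallel links, both kinds of equilibrium are easy to find [1]. On general networks, Theorems 3 and 4 show that FREE-FLOW-NASH does not reduce to NASH unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$.

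## 7 Stackelberg Routing

The Non-Compliant First strategy of [1] begins by computing the best equilibrium of the non-compliant flow. By Theorem 3, even an arbitrary equilibrium is CLS-hard to find on a general network. In this section we show that a coordinator meets the same obstacle when predicting the effect of a given strategy.

A strategy with compliance rate $\beta$ is an $o$–$d$ flow $s$ of value $\beta r$. An *induced $\varepsilon$-equilibrium* is a pair $(t,m)$, where $t$ is a flow of value $(1-\beta)r$ and $(s+t,m)$ is an assignment, such that every route used by $t$ is within $\varepsilon$ of a shortest route.

**Corollary 1.** *For every fixed rational $\beta\in(0,1)$, it is CLS-hard to find an $\varepsilon$-equilibrium induced by a given strategy, with the data and $\varepsilon$ written in binary. This holds on planar, acyclic, uniform instances, for strategies that use a single link and are guaranteed to induce an exact equilibrium.*

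*Proof.* In Lemma 6, the demand $r$, which is also the capacity of the bypass, may be increased freely. Take $(1-\beta)r>C$ in the instances of Theorem 3, and let $s$ put all the compliant flow on the bypass.

Every assignment puts at least $r-C>\beta r$ on the bypass. It can therefore be written as $(s+t,m)$, where $t$ and $s+t$ use the same routes. Thus the induced $\varepsilon$-equilibria correspond exactly to the $\varepsilon$-Nash equilibria. An exact one exists by Theorem 1, and finding an approximate one is CLS-hard by Theorem 3. □
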